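# Recovering cross-talk networks from superimposed signals: Non-exponential dwell times and applications to ion channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\ell$ interacting open/closed signals in continuous time and ask whether the law of their sum determines which signal acts on which. For memoryless signals this fails in general. We give two settings in which non-exponential dwell times remove the obstruction, also for sparse and highly symmetric networks.

In the first, all signals follow a known hidden Markov scheme whose dwell times are mixtures of exponentials, and cross-talk adds to or multiplies its rates. If each signal interacts with at most $\Delta$ others, then $2\lfloor\log_2\Delta\rfloor+6$ closed states and three open states suffice to determine $\ell$ and the weighted, directed network of pair interactions up to relabeling. This requires a non-resonance condition, which for each network holds for almost all intrinsic rates. Only stretches of the record with at most two open signals are used.

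In the second, cross-talk is additive and the dwell time laws have a suitable branch point, as log-normal laws do. Then every interaction, of any order, is determined up to relabeling, and the dwell time laws need not be known. Both results concern identifiability and give no bound on the required record length.

## 1 Introduction

### 1.1 Motivation

Many experiments record only the number of active units in a system, although the object of interest is the dependence between the units. Jula Vanegas et al. (2024) call the recovery of the joint dynamics from the sum the *inverse lumping problem*. They solve it for vector norm dependent (VND) Markov chains, in which a unit responds to the others only through the number that are active. All pairs of units then interact in the same way, so the interaction network is fixed by assumption.

We ask whether the network itself can be recovered. The difficult case is that of identical units. In a lattice or another regular graph, the units have no individual rates by which their contributions to the sum could be recognized. A result for generic interaction parameters would not cover these systems.

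### 1.2 Clusters of ion channels

Ryanodine receptors (RyR2) form clusters of identical proteins, and the adjacency structure of a cluster matters for calcium release (Walker et al., 2015). An electrical recording shows only the total current.

Jula Vanegas et al. (2024) find competitive gating in such recordings and leave three matters unresolved. Their model excludes local coupling. It cannot separate competition from the action of a single driver channel. Finally, at most three of 15 channels are open at once, and model selection does not recover the number of channels.

They also report departures from exponential dwell times. We show that such departures can carry the missing information, because a channel with memory holds a temporary label.

### 1.3 Contribution of this paper

Proposition 2.4 shows that memory is needed. If either the open or the closed times are exponential, a strict hierarchy of channels can produce the same sum process as a permutation invariant system.

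The main result, Theorem 2.6, concerns a known finite gating scheme with additive or multiplicative cross-talk and non-resonant rates. A number of states logarithmic in the maximal degree suffices to identify the network of pair interactions and the number of channels. For example, there is one scheme with ten closed and two open states that identifies all additive networks with rational weights and degree at most seven, of every size. Only the levels $0$, $1$ and $2$ of the sum are needed. Corollary 3.1 gives the same identification from a full record with Gaussian noise and sufficiently fast sampling.

Theorem 2.10 concerns additive cross-talk and *branched* dwell time laws. These include the log-normal laws and the gamma, Weibull and Lomax laws of non-integer shape. Here the sum identifies every interaction, with no exceptional parameter values.

### 1.4 Literature review

Interacting channels with several hidden states were modeled by Ball et al. (1997), and on a ring by Ball and Yeo (2000). The closest identifiability results are those of Jula Vanegas et al. (2024) in discrete time and of Requadt and Li (2026) in continuous time. Both assume permutation invariance and a Markovian sum. Our sum processes need not be Markovian.

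Reading a hidden chain from the exponential components of joint dwell time densities is classical (Fredkin and Rice, 1986; Kienker, 1989; see Siekmann, 2026, for a review). Lemma A.1 is an instance of this method.

For epidemics, Di Lauro et al. (2020) infer the class of a network from infection counts. Lalovic and Kiss (2026) show that the count in a susceptible-infected process does not determine the graph. Albertini and D'Alessandro (2005) identify quantum spin networks from the total magnetization when the spins have distinct gyromagnetic ratios. We know of no earlier result that identifies all networks of identical units from their sum.

Two ideas in our proof come from other fields. The first is to mark vertices successively and split off parts that are attached homogeneously to the rest. It comes from graph isomorphism algorithms (Goldberg, 1983; Corneil and Goldberg, 1984; Zemlyachenko et al., 1985). The second is to pass control from a site to its neighbors by commutators, as in quantum control (Burgarth et al., 2009). We show that logarithmically many reusable marks suffice and that the law of the sum encodes the resulting search.

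## 2 Theoretical framework

### 2.1 Setup

The configuration at time $t\ge0$ is $X_t\in\{0,1\}^\ell$, where $0$ means closed and $1$ means open. We observe the *level* $S_t=\|X_t\|_1$. Let $e_i$ denote the configuration in which only channel $i$ is open.

**Definition 2.1 (Interaction and network).** An *interaction* is a family $c=(c_i(x))$ of real numbers, indexed by channels $i$ and configurations $x$. For $i\ne j$ put
$$
d(i,j)=\big(c_i(e_j)-c_i(0),\ c_i(e_i+e_j)-c_i(e_i)\big).
$$
The *network* of $c$ is the set $\{1,\dots,\ell\}$ with the colors
$$
\omega(i,i)=\big(c_i(0),c_i(e_i)\big),\qquad \omega(i,j)=\big(d(i,j),d(j,i)\big).
$$
Its *degree* is $\max_i|\{j\ne i:\omega(i,j)\neq0\}|$. Two networks are *isomorphic* if a bijection between their channels preserves all colors.

We write $q(x)=\sum_i c_i(x)$. An interaction is *pairwise* if
$$
c_i(x)=\alpha_i^{x_i}+\sum_{j\ne i}w_{ij}^{x_i}x_j ,
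$$
where the superscript indicates the state of channel $i$. In that case $\omega(i,i)=(\alpha_i^0,\alpha_i^1)$ and $d(i,j)=(w^0_{ij},w^1_{ij})$, so the network determines $c$.

**Definition 2.2 (Hidden-state system).** A *gating scheme* consists of disjoint finite sets $A_0$ and $A_1$ of closed and open states, rates $\lambda_a>0$, and weights $p_a>0$ that sum to one on each of $A_0$ and $A_1$. A *hidden state* $z\in(A_0\cup A_1)^\ell$ determines a configuration $x$. Channel $i$ switches between closed and open at rate
$$
r_i(z)=\lambda_{z_i}+c_i(x)\quad\text{(additive coupling)}
$$
or
$$
r_i(z)=\lambda_{z_i}e^{c_i(x)}\quad\text{(multiplicative coupling)}.
$$
It then enters the state $a$ of the opposite class with probability $p_a$. All rates $r_i(z)$ are assumed positive. The *exit rate* of $z$ is $\rho(z)=\sum_i r_i(z)$.

For $c=0$, the dwell times in class $b$ have survival function $\sum_{a\in A_b}p_ae^{-\lambda_au}$. Additive coupling extends to general dwell time laws.

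**Definition 2.3 (Renewal system).** Let $F_0,F_1$ be laws on $(0,\infty)$ with positive continuous densities $f_b$, survival functions $\bar F_b$ and hazards $h_b=f_b/\bar F_b$. Let $c\geq0$. In configuration $x$, channel $i$ switches at rate
$$
h_{x_i}(u_i)+c_i(x),
$$
where the *age* $u_i$ is the time since its last switch.

Thus every sojourn has an independent intrinsic duration with law $F_b$, which cross-talk may cut short. Exponential laws yield all Markov chains on $\{0,1\}^\ell$ that switch one coordinate at a time with positive rates. These include the irreducible sum-dependent chains of Requadt and Li (2026), which are the continuous-time counterparts of VND chains.

### 2.2 Loss of information without memory

The following statement is proven in Appendix A.1.

**Proposition 2.4.** *Let $F_1$ be exponential and $F_0$ arbitrary. Let $c_i(x)=x_i\sum_{j\ne i}W_{ij}x_j$, where $W_{ij}\ge0$ and $W_{ij}+W_{ji}=1$. If all channels start closed at age zero, then the law of $S$ does not depend on $W$. The same holds with the roles of open and closed exchanged.*

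The choice $W_{ij}=1/2$ gives permutation invariant competition. The choice $W_{ij}=1$ for $j<i$ gives a hierarchy, in which channel $1$ suppresses all others and is affected by none. No record of the sum separates these two systems.

### 2.3 Inverse lumping for finite gating schemes

We need to exclude coincidences between the intrinsic rates and the interaction.

**Definition 2.5 (Non-resonance).** An additive system is *non-resonant* if
$$
\sum_a k_a\lambda_a\ne q(x)-q(y)\tag{1}
$$
whenever $\|x\|_1=\|y\|_1\le2$ and $k$ is a nonzero integer vector with $\sum_a|k_a|\le4\ell$. A multiplicative system is *non-resonant* if the $\lambda_a$ are algebraically independent over the field generated by the numbers $e^{c_i(x)}$.

For every interaction, either condition holds for Lebesgue almost every $\lambda$. Hence almost every $\lambda$ is non-resonant for all $\ell$ and all rational interactions simultaneously. Neither condition excludes ties, zeros or symmetries in $c$.

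We say that two sum processes *agree up to level two* if, for every $T$, their laws on $[0,T]$ coincide on the set of paths that never exceed $2$. The proof of the main result is given in Appendix A.2.

**Theorem 2.6 (Identifiability of the network).** *Consider two hidden-state systems with the same gating scheme, the same kind of coupling and initial distributions of full support. Suppose that the first is non-resonant and has degree at most $\Delta$, where $\Delta\ge1$. Suppose also that*
$$
|A_0|\ge2\lfloor\log_2\Delta\rfloor+6,\qquad
|A_1|\ge\begin{cases}2&\text{for additive coupling,}\\3&\text{for multiplicative coupling.}\end{cases}
$$
*If the sum processes agree up to level two, then the systems have the same number of channels and isomorphic networks. If both interactions are pairwise, they coincide up to relabeling the channels.*

Nothing is assumed about the size, degree or resonance of the second system. Stationary initial distributions have full support. Taking $\Delta=\ell-1$ shows that $O(\log\ell)$ states suffice for arbitrary networks on $\ell\geq2$ channels.

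**Remark 2.7.** For additive coupling, neither the two open states nor the level two can be reduced. If $|A_1|=1$, the argument for Proposition 2.4 gives a counterexample already for $\ell=2$. Moreover, until the sum first leaves $\{0,1\}$, its law involves $c$ only through $c_i(0)$, $c_i(e_i)$ and $q(e_i)$. If $c_i(x)$ counts the open neighbors of $i$, these numbers agree for all regular graphs of given size and degree. In both examples one may use the uniform initial distribution.

In the proof, the two open channels act as probes and the hidden states of the closed channels act as memory. Linear combinations of path probabilities read and rewrite this memory. We use them to carry out a search that separates any two non-isomorphic networks.

### 2.4 Inverse lumping for branched dwell time laws

Let $\Xi\subset\mathbb C\setminus(0,\infty)$ be finite. A *lasso* is a loop in $\mathbb C\setminus\Xi$ that follows a path from $(0,\infty)$ to near a point of $\Xi$, goes once around a small circle about that point, and returns along the same path.

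**Definition 2.8 (Branched law).** A law $F$ is *branched* if the following two conditions hold.

1. The function $\bar F$ is analytic on $(0,\infty)$ and continues along every path in $\mathbb C\setminus\Xi$, for some such $\Xi$.
2. For some lasso, the difference $g$ between the continued function and $\bar F$ is such that the functions $e^{\kappa u}g(u)$ and $e^{\kappa u}g'(u)$, $\kappa\in\mathbb R$, are linearly independent over $\mathbb C$.

A linear dependence forces either $g'\equiv0$ or $g'(u)/g(u)\sim ae^{\kappa u}$ as $u\to\infty$, with $a\neq0$ and $\kappa$ real. This makes the second condition easy to check.

**Example 2.9.** Let $\alpha>0$ be a non-integer and put $\zeta=e^{2\pi\mathrm i\alpha}$. The following laws are branched, with any scale parameter.

| Law | Branch point | $g(u)$ | $g'/g$ as $u\to\infty$ |
|---|---|---|---|
| Gamma with shape $\alpha$ | $0$ | $(1-\zeta)F(u)$ | $u^{\alpha-1}e^{-u}/\Gamma(\alpha)$ |
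| Weibull, $\bar F=e^{-u^\alpha}$ | $0$ | $e^{-\zeta u^\alpha}-e^{-u^\alpha}$ | $-\zeta\alpha u^{\alpha-1}$ |
| Lomax, $\bar F=(1+u)^{-\alpha}$ | $-1$ | $(\zeta^{-1}-1)\bar F(u)$ | $-\alpha/u$ |

Every log-normal law is branched as well. Write $\bar F(u)=\bar\Phi(y)$ with $y=(\log u-m)/s$, where $\bar\Phi$ and $\varphi$ are the standard normal tail and density. Circling $0$ gives $g=\bar\Phi(y+\mathrm i\theta)-\bar\Phi(y)$ with $\theta=2\pi/s$. Since $|\varphi(y+\mathrm i\theta)|=e^{\theta^2/2}\varphi(y)$, the leading terms do not cancel, and Mills' ratio gives $g\sim(\varphi(y+\mathrm i\theta)-\varphi(y))/y$. Hence $g'/g\sim-(\log u)/(s^2u)$.

A permutation $\sigma$ acts on configurations by $(\sigma x)_{\sigma(i)}=x_i$. For the proof of the next theorem see Appendix A.3.

**Theorem 2.10 (Identifiability of all interactions).** *Consider a renewal system $(\ell,F_0,F_1,c)$ with branched $F_0,F_1$ and an arbitrary renewal system $(\tilde\ell,\tilde F_0,\tilde F_1,\tilde c)$, with arbitrary initial distributions. If their sum processes have the same law, then $\ell=\tilde\ell$ and there is a permutation $\sigma$ such that*
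$$
\tilde h_{x_i}(u)+\tilde c_{\sigma(i)}(\sigma x)=h_{x_i}(u)+c_i(x)\qquad\text{for all } i,\ x\text{ and }u>0 .
$$

The conclusion is the strongest possible, since relabeling the channels or moving a constant between $h_b$ and $c$ does not change the sum process.

## 3 Hidden Markov model for noisy samples

Recordings are sampled and noisy. We use the Gaussian emission model of Jula Vanegas et al. (2024),
$$
Y_k=\mu+\nu S_{k\delta}+\sigma_{S_{k\delta}}\varepsilon_k,\qquad k=0,1,\dots
$$
The sampling interval $\delta>0$ is known, and the $\varepsilon_k$ are independent standard normal variables, independent of $S$. The baseline $\mu$, the amplitude $\nu>0$ and the noise levels $\sigma_0,\dots,\sigma_\ell>0$ are unknown. The following is proven in Appendix B.

**Corollary 3.1.** *Let two systems be as in Theorem 2.6, and suppose that $\delta\max_z\rho(z)<\pi$ in both. If their observations $(Y_k)$ have the same law, then the emission parameters agree and the conclusions of Theorem 2.6 hold.*

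In the stationary case $(Y_k)$ is ergodic. Under these assumptions, non-isomorphic networks therefore give mutually singular laws, and a single record separates two such systems with error probability tending to zero.

## 4 Application to ion channels

We return to the three matters raised in Section 1.2. The statements below concern the models. We do not claim that the RyR2 recordings satisfy their assumptions.

### 4.1 Local coupling

Place identical channels on a graph of degree at most seven, for example any finite piece of the square or triangular lattice. Let each open neighbor multiply the opening rate by $e^{\beta_0}$ and the closing rate by $e^{\beta_1}$, with $(\beta_0,\beta_1)\ne(0,0)$. Take a known scheme with ten closed and three open states. By Theorem 2.6, for almost all intrinsic rates the total current determines the graph and, if it has an edge, $\beta_0$ and $\beta_1$.

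### 4.2 Driver channels

Mutual competition corresponds to a complete network, and a driver channel corresponds to a directed star. Independent channels, one of which is unusually active, correspond to an edgeless network with one distinguished vertex color. These networks are non-isomorphic. Under the assumptions of Theorem 2.6 or Theorem 2.10, the three explanations produce different laws of the current.

### 4.3 Number of channels

In a sum-dependent chain the total opening rate at level $k$ is $\ell-k$ times a free parameter. The transition rates at low levels therefore do not determine $\ell$. Under the assumptions of Theorem 2.6, the levels $0$, $1$ and $2$ determine $\ell$, however large it is.

## 5 Discussion and Outlook

For the two classes of kinetics studied here, permutation invariance need not be assumed. The law of the sum determines the network, and in particular whether all pairs interact alike.

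The main limitation is quantitative. The proofs use long and possibly very rare paths, and they separate exponential components that may be close together. They yield neither a practical estimator nor a useful bound on the record length. We have also assumed common intrinsic kinetics that are renewed at each switch, and we have ignored low-pass filtering.

Two structural questions remain open. We do not know whether the logarithm in Theorem 2.6 can be replaced by a constant. We also do not know whether undirected graphs can be identified when the channels are memoryless, since Proposition 2.4 relies on directed interactions.

## A Proofs of Section 2

### A.1 Proof of Section 2.2

*Proof of Proposition 2.4.* Let $F_1$ have rate $\lambda$. At level $k$ the total closing rate is
$$
k\lambda+\sum_{i\ne j}W_{ij}x_ix_j=k\lambda+\binom k2 .
$$
A closed channel of age $u$ opens at rate $h_0(u)$. The multiset of ages of the closed channels is therefore a Markov process whose law does not involve $W$. Its size is $\ell-S_t$. The second assertion follows by symmetry. ∎

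### A.2 Proofs of Section 2.3

Throughout this subsection the hypotheses of Theorem 2.6 hold, and the two sum processes agree up to level two. Put
$$
J=\lfloor\log_2\Delta\rfloor+1,
$$
so that $J\geq1$, $2^J>\Delta$ and $|A_0|\ge2(J+1)+2$.

We first construct operators whose action is determined by the law of the sum. We then define a tree that determines the network. Finally we compute this tree with the operators.

#### Operators determined by the sum

For each system take the real vector space whose basis consists of the hidden states of level at most two. Let $\Pi_{k,\rho}$ be the projection onto the states with level $k$ and exit rate $\rho$. Define the jump operator by
$$
Gz=\sum_i\sum_{a}r_i(z)\,p_a\,z^{i\to a}.
$$
Here $a$ runs over the class opposite to that of $z_i$, the state $z^{i\to a}$ is $z$ with its $i$th entry replaced by $a$, and terms of level three are omitted.

Let $\mathcal A$ be the algebra of polynomials in $G$ and the $\Pi_{k,\rho}$. We always apply the same polynomial in both systems. Write $\langle w\rangle$ for the sum of the coordinates of a vector $w$.

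By non-resonance the $\lambda_a$ are distinct. Let $a^\circ$ be the closed state with the largest rate, and let $z^\circ=(a^\circ,\dots,a^\circ)$.

**Lemma A.1.** *On each level $k\le2$ the two systems have the same set of exit rates. For every $M\in\mathcal A$, the number $\langle Mz^\circ\rangle$ is the same in both systems.*

*Proof.* Let $\pi$ be the initial distribution, restricted to levels at most two. Consider the paths that visit the levels $k_0,\dots,k_N\le2$, with holding times $\tau_0,\dots,\tau_{N-1}$ and a last holding time exceeding $\tau_N$. Their density is
$$
\sum_{\rho_0,\dots,\rho_N}e^{-\sum_n\rho_n\tau_n}\,
\big\langle\Pi_{k_N,\rho_N}G\cdots G\,\Pi_{k_0,\rho_0}\pi\big\rangle .
$$
Exponentials are linearly independent, so every coefficient is the same in both systems. The projections sum to the identity, and hence $\langle M\pi\rangle$ is the same for all $M\in\mathcal A$.

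The case $N=0$ and full support give the first assertion. In each system $z^\circ$ is the only state of level zero with the maximal exit rate $\rho^\circ$. Thus $\Pi_{0,\rho^\circ}\pi=\pi(z^\circ)z^\circ$, with the same positive coefficient in both systems. Replacing $M$ by $M\Pi_{0,\rho^\circ}$ gives the second assertion. ∎

Define the *occupation vector* $m(z)$ by
$$
m_a(z)=|\{i:z_i=a\}|\quad\text{(additive)},\qquad
m_a(z)=\sum_{i:z_i=a}e^{c_i(x)}\quad\text{(multiplicative)}.
$$

**Lemma A.2.** *On levels at most two, $m(z)$ is a function of the level and the exit rate of $z$. This function is the same in both systems.*

*Proof.* We mark the quantities of the second system with a tilde.

In the additive case $\rho(z)=m(z)\cdot\lambda+q(x)$. The largest and smallest exit rates on level zero differ by $\ell(\max_{A_0}\lambda_a-\min_{A_0}\lambda_a)$, so $\ell=\tilde\ell$. By (1), the level and the exit rate determine $m$ in the first system.

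Fix a configuration $\tilde x$ of level $k\le2$, and let $\mathcal M$ be the finite set of occupation vectors of level $k$. By Lemma A.1, for each $m\in\mathcal M$ there are $\psi(m)\in\mathcal M$ and a configuration $x_m$ of level $k$ with
$$
m\cdot\lambda+\tilde q(\tilde x)=\psi(m)\cdot\lambda+q(x_m).
$$
Subtracting two such equations and using (1) shows that $\psi(m)-m$ does not depend on $m$. A translation that maps a finite nonempty set into itself is zero. Hence $\psi(m)=m$, as required.

In the multiplicative case $\rho(z)=m(z)\cdot\lambda$. Let $\mathbb K$ be the field in Definition 2.5, and let $L$ be the $\mathbb K$-linear span of the $\lambda_a$. By Lemma A.1, the exit rates of both systems on levels at most two lie in $L$.

Put $\eta=e^{\tilde c_i(\tilde x)}$, where $\tilde x$ has level at most two. Choose three distinct states $a,a',a''$ in the class of channel $i$. Changing the state of this channel alone shows that
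$$
l_1=(\lambda_a-\lambda_{a'})\eta\in L,\qquad l_2=(\lambda_a-\lambda_{a''})\eta\in L .
$$
The identity $l_1(\lambda_a-\lambda_{a''})=l_2(\lambda_a-\lambda_{a'})$ holds in the polynomial ring $\mathbb K[\lambda]$. So $\lambda_a-\lambda_{a'}$ divides the linear form $l_1$, and $\eta\in\mathbb K$. In both systems $m(z)$ is therefore the coordinate vector of $\rho(z)$ in $L$. ∎

Choose a set $\Sigma\subset A_0$ of $2(J+1)$ states that contains $a^\circ$. Choose four further *reserved* states $s_1,s_2\in A_0\setminus\Sigma$ and $o_1,o_2\in A_1$. In each system let $\mathcal W$ be the span of the hidden states with all entries in $\Sigma$. It is a tensor power of $\mathbb R^\Sigma$, and we write $\xi_i$ for a matrix $\xi$ acting on the $i$th factor.

An operator on $\mathcal W$, specified for both systems, is *available* if a single element of $\mathcal A$ restricts to it in both. The available operators form an algebra.

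**Lemma A.3.** *For every color $\gamma$ and all real matrices $\xi,\eta$ on $\mathbb R^\Sigma$, the operators*
$$
\sum_{i:\ \omega(i,i)=\gamma}\xi_i
\qquad\text{and}\qquad
\sum_{i\ne j:\ \omega(i,j)=\gamma}\xi_i\eta_j\tag{2}
$$
*are available.*

*Proof.* By Lemma A.2, the algebra $\mathcal A$ contains the projection onto any value of $m$. This gives three operations.

*Transfer.* Let $a\ne a'$ be closed states. Starting on level zero, apply $G$ twice. Keep the terms that return to level zero and in which $m_a$ has decreased and $m_{a'}$ has increased. Both jumps are made by the same channel. The result is the sum of the states $z^{i\to a'}$ over all $i$ with $z_i=a$, with positive weights depending only on $a$, $a'$ and $\omega(i,i)$.

*Switch.* Suppose that channel $i$ is alone in a reserved state $a$, and that a reserved state $b$ of the opposite class is empty. Apply $G$ and keep the terms in which $a$ is empty and $b$ is occupied. Provided the level stays at most two, this moves channel $i$ to $b$ with weight $r_i(z)p_b$.

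*Reading.* Suppose in addition that both reserved states $b_1,b_2$ of the opposite class are empty. Let $x'$ be the configuration obtained from $x$ by switching $i$. We claim that $z$ can be multiplied by any prescribed function of $(c_i(x),c_i(x'))$.

In the multiplicative case we switch $i$ to $b_1$ and back. The entries of $m$ display both numbers, and we divide by the weights, which are then known. In the additive case, switching to $b_n$ and back multiplies $z$ by $p_ap_{b_n}$ times
$$
(\lambda_a+c_i(x))(\lambda_{b_n}+c_i(x')),\qquad n=1,2 .
$$
The difference of these two products determines $c_i(x)$. Since the first factor is positive, either product then determines $c_i(x')$. Only finitely many values occur in the two systems, so polynomial interpolation proves the claim.

Now fix $a,b,a',b'\in\Sigma$ and apply the following steps to a basis state of $\mathcal W$.

1. Transfer a channel $i$ from $a$ to $s_1$, and read $c_i(0)$ and $c_i(e_i)$.
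2. Transfer a channel $j$ from $b$ to $s_2$, and read $c_j(0)$ and $c_j(e_j)$.
3. Switch $i$ to $o_1$ and $j$ to $o_2$. Read $c_i(e_i+e_j)$, $c_i(e_j)$, $c_j(e_i+e_j)$ and $c_j(e_i)$.
4. Switch both channels back. Transfer $i$ from $s_1$ to $a'$ and $j$ from $s_2$ to $b'$.

Use indicator functions in the readings, so that all eight numbers have prescribed values. Every surviving ordered pair $(i,j)$ then has the same positive weight, in both systems. Divide by this weight and sum over the prescriptions with $\omega(i,j)=\gamma$. This gives the second operator in (2) for the matrix units $a\mapsto a'$ and $b\mapsto b'$, and the general case follows by linearity. For the first operator, use step 1 followed by a transfer from $s_1$ to $a'$. ∎

#### A tree that determines the network

This part is combinatorial, and the letters $u,y,z$ denote vertices of a network.

Let $v=(v_1,\dots,v_t)$ be a sequence of distinct vertices, possibly empty. The *name* of a vertex $y$ outside $v$ is
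$$
\big(\omega(y,y),\omega(v_1,y),\dots,\omega(v_t,y)\big).
$$
The *cells* of $v$ are the nonempty classes of vertices with equal names. The *scale* of a cell $D$ is
$$
\operatorname{sc}(D)=\min\{J,\lfloor\log_2|D|\rfloor\}.
$$
Let $C_s$ be the cell of the prefix $(v_1,\dots,v_{s-1})$ that contains $v_s$. A cell $D$ of $v$ is *blocked* if $D\subset C_s$ and $\operatorname{sc}(D)=\operatorname{sc}(C_s)$ for some $s\le t$. Otherwise the cell and its vertices are *free*. The sequence is *admissible* if each $v_s$ is free for the preceding prefix.

The *type* of $v$ consists of the matrix $(\omega(v_s,v_{s'}))_{s,s'\le t}$ and the number of vertices with each name. It determines the types of all prefixes, and hence which cells are free. The *search tree* has the admissible sequences as its nodes, each labeled by its type. Its root is the empty sequence, and the children of $v$ are the sequences $(v,u)$ with $u$ free.

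**Proposition A.4.** *Two networks of degree at most $\Delta$ with isomorphic labeled search trees are isomorphic.*

*Proof.* Fix an admissible $v$, a vertex $y$ outside $v$ and a cell $D$. Call a color $\gamma$ *heavy* for $(y,D)$ if
$$
|\{z\in D\setminus\{y\}:\omega(y,z)=\gamma\}|\ge2^{\operatorname{sc}(D)}.\tag{3}
$$
There is at most one heavy color. Indeed, if $\operatorname{sc}(D)<J$, then $|D|<2^{\operatorname{sc}(D)+1}$. If $\operatorname{sc}(D)=J$, then only the color $0$ can be heavy, because $2^J>\Delta$.

The *profile* of $y$ consists of its name and the left-hand sides of (3) for all colors and all cells, the cells being indexed by their names. For distinct $y,z$ outside $v$, draw an arc $y\to z$ if $\omega(y,z)$ is not heavy for $y$ and the cell of $z$. Let $R(y)$ be the set of vertices reachable from $y$, including $y$. Put
$$
Z(v)=\bigcup_{u\text{ free}}R(u).
$$
We prove the following claim by downward induction on the length of $v$.

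*The labeled subtree rooted at $v$ determines $Z(v)$, with its colors and profiles, up to isomorphism.*

At the root every vertex is free, so the claim implies the proposition. If $v$ has no free vertex, then $Z(v)$ is empty and there is nothing to prove.

*Step 1: The subtree at $v'=(v,u)$ determines $R(u)$, with its colors, its profiles and the distinguished vertex $u$.*

We first show that $Z'=\{u\}\cup Z(v')$ is closed under the arcs of $v$. Let $y\in Z'$ and $y\to z$, with $z\ne u$. Let $D$ and $D'\subset D$ be the cells of $z$ for $v$ and for $v'$. If $D'$ is free, then $z\in Z(v')$.

Otherwise $D'$ is blocked by some $C_s$ with $s\le t+1$. Since $C_s$ is a cell of $v$ or of a prefix of $v$, we have $D'\subset D\subset C_s$. Therefore
$$
\operatorname{sc}(D')=\operatorname{sc}(D)\qquad\text{and}\qquad |D'|\ge2^{\operatorname{sc}(D)} .
$$
The color $\omega(u,\cdot)$ is constant on $D'$, so $\omega(u,z)$ is heavy for $(u,D)$. Thus $y\ne u$, which means $y\in Z(v')$. The color $\omega(y,z)$ is not heavy for $(y,D)$. As the scales agree, it is not heavy for $(y,D')$ either. So $y\to z$ is also an arc of $v'$, and $z\in Z(v')$.

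By induction we know $Z(v')$ with its colors and its profiles for $v'$. The names give the colors $\omega(u,y)$. The profile of $y\in Z(v')$ for $v$ is obtained by merging cells and adding the contribution of $u$. The profile of $u$ for $v$ is given by the type of $v'$. These data determine the arcs of $v$ inside $Z'$, and hence $R(u)$.

*Step 2: Colors between strongly connected components.*

Give each vertex $y$ outside $v$ a *label* consisting of its profile and the number $|R(y)|$. If $y\in R(u)$, then $R(y)\subset R(u)$, so the label of $y$ is known from Step 1.

Let $y,z$ lie in different strongly connected components, with $|R(y)|\le|R(z)|$. An arc $y\to z$ would give $R(z)\subsetneq R(y)$, so there is no such arc. Consequently
$$
\omega(y,z)\text{ is the heavy color for }y\text{ and the cell of }z.\tag{4}
$$
This color, and with it $\omega(z,y)$, is determined by the two labels.

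Classify the components up to isomorphisms that preserve colors and labels. By (4), it remains to find the number of components of each class in $Z(v)$.

*Step 3: Counting components.*

Suppose that the components of a class contain $n\ge1$ free vertices each. Then all of them lie in $Z(v)$. By Step 1 we can count the free vertices $u$ whose component belongs to this class, and we divide the count by $n$.

Now consider a class without free vertices. It occurs in $Z(v)$ exactly when it occurs in some $R(u)$ with $u$ free. Suppose that a component $K$ of this class lies in $R(u)$. As $u\notin K$, there is an arc $y\to z$ with $y\in R(u)\setminus K$ and $z\in K$. In particular $|R(z)|<|R(y)|$.

Let $K'$ be any component of the same class, and let $z'\in K'$ have the same label as $z$. Then $|R(z')|<|R(y)|$, so $z'$ and $y$ lie in different components. By (4), $\omega(z',y)=\omega(z,y)$. Since $z$ and $z'$ lie in the same cell, $y\to z'$ is an arc as well. Hence $K'\subset R(u)$.

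All components of the class therefore lie in this one set $R(u)$, where they can be counted. This completes the induction. ∎

#### Computing the tree from the sum

Identify $\Sigma$ with $\{0,\dots,J\}\times\{0,1\}$ in such a way that $a^\circ=(0,0)$. Call the two coordinates the *mark* and the *bit* of a channel.

For an admissible $v$, give $v_s$ the mark $\operatorname{sc}(C_s)$ and all other channels the mark $0$. Let $\mathcal W_v\subset\mathcal W$ be the span of the states with these marks and arbitrary bits. Let $z_v\in\mathcal W_v$ be the state with all bits zero. In what follows, $2\times2$ matrices act on bits.

The *pattern* of $v$ consists of the matrix $(\omega(v_s,v_{s'}))_{s,s'\leq t}$ and the scales $\operatorname{sc}(C_1),\dots,\operatorname{sc}(C_t)$. Fix a pattern, and consider a rule that assigns a set $D(v)$ of channels to each admissible $v$ with this pattern, in either network. The rule is *addressable* if, for every real traceless $2\times2$ matrix $\xi$, a single available operator acts on each of these spaces $\mathcal W_v$ as
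$$
\sum_{i\in D(v)}\xi_i .
$$

**Lemma A.5.** *For a fixed pattern, each singleton $\{v_s\}$ is addressable. So is the set of vertices with any given name.*

*Proof.* By Lemma A.3, the set of all channels, each vertex color class and each mark class are addressable. Intersections of addressable sets are addressable, because
$$
\Big[\sum_{i\in D}\xi_i,\sum_{i\in D'}\eta_i\Big]=\sum_{i\in D\cap D'}[\xi,\eta]_i
$$
and commutators span the traceless matrices.

Suppose that $\{v_s\}$ is addressable, and put $N=\{y\ne v_s:\omega(v_s,y)=\gamma\}$. Let
$$
\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
H=\sum_{i\ne j:\ \omega(i,j)=\gamma}\mathsf Z_i\mathsf X_j .
$$
The operator $H$ is available and preserves $\mathcal W_v$. The matrix $\mathsf{ZX}$ is traceless, and $[\mathsf X,\mathsf Z]=2\mathsf{XZ}$. Therefore
$$
\tfrac12(\mathsf{ZX})_{v_s}\,[\mathsf X_{v_s},H]=\sum_{j\in N}\mathsf X_j
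$$
is realized on every $\mathcal W_v$ by one available operator. The Lie algebra $\mathfrak{sl}_2(\mathbb R)$ is simple, so repeated commutators with sums over all channels replace $\mathsf X$ by any traceless matrix. Thus $N$ is addressable.

We now use induction on $s$. If $\{v_1\},\dots,\{v_{s-1}\}$ are addressable, then by intersection so is every name class of this prefix, and in particular $C_s$. If $\operatorname{sc}(C_s)=0$, then $C_s=\{v_s\}$.

Otherwise $v_s$ is the only vertex of $C_s$ with mark $\operatorname{sc}(C_s)$. Indeed, earlier members of $v$ do not lie in $C_s$. A later member $v_{s'}\in C_s$ with the same mark would have $C_{s'}\subset C_s$ with equal scales, contrary to admissibility. Hence $\{v_s\}$ is the intersection of $C_s$ with a mark class, and it is addressable. The name classes of $v$ itself follow by one more intersection. ∎

**Proposition A.6.** *For every pattern and every labeled tree $\mathcal T$ there is an available operator with the following property. For each admissible $v$ with this pattern, in either network, it maps $z_v$ to $z_v$ if the subtree at $v$ is isomorphic to $\mathcal T$, and to zero otherwise.*

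*Proof.* We use downward induction on the length of the pattern. Let $\mathsf U$ be the matrix that sends the bit $0$ to the bit $1$ and annihilates the bit $1$. Let $\mathsf L$ be its transpose. For every name class $D$,
$$
\Big(\sum_{i\in D}\mathsf L_i\Big)\Big(\sum_{i\in D}\mathsf U_i\Big)z_v=|D|\,z_v .
$$
By Lemma A.5 and interpolation, an available operator keeps those $z_v$ whose type is the root label of $\mathcal T$ and annihilates the others. We apply it first and may then assume that $v$ has this type.

The names and scales of the free cells are now fixed. Let $D$ be one of these cells, with scale $n$. All children $(v,u)$ with $u\in D$ have one common pattern. For a labeled tree $\mathcal T'$, compose the following available operators.

1. Apply $\sum_{i\in D}\mathsf U_i$. Then apply the sum over all channels of the matrix unit $(0,1)\mapsto(n,0)$. This sends $z_v$ to $\sum_{u\in D}z_{(v,u)}$.
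2. Apply the operator for $\mathcal T'$ given by the induction hypothesis.
3. Apply $\mathsf U$ at the last member of the extended sequence, which is addressable by Lemma A.5. Then apply the sum over all channels of the matrix unit $(n,1)\mapsto(0,0)$. This sends each $z_{(v,u)}$ to $z_v$.

The composition multiplies $z_v$ by the number of $u\in D$ for which the subtree at $(v,u)$ is isomorphic to $\mathcal T'$. These numbers, for all free cells and the finitely many trees $\mathcal T'$ that occur, determine the subtree at $v$. Interpolation gives the required operator. If there is no free cell, the type already determines the subtree, which starts the induction. ∎

*Proof of Theorem 2.6.* For the empty sequence, $z_v=z^\circ$. Apply Proposition A.6 with $\mathcal T$ equal to the search tree of the first network, and let $M\in\mathcal A$ realize the resulting operator. Then $\langle Mz^\circ\rangle=1$ in the first system. By Lemma A.1 the same holds in the second, so the two search trees are isomorphic.

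The children of the root correspond to all vertices, and their types record the vertex degrees. Hence the second network has the same size as the first and degree at most $\Delta$. By Proposition A.4 the networks are isomorphic. The last assertion holds because a pairwise interaction is determined by its network. ∎

### A.3 Proofs of Section 2.4

**Lemma A.7.** *Suppose that two renewal systems have sum processes with the same law. Then $\ell=\tilde\ell$, and $\tilde h_b-h_b$ is constant for $b=0,1$. The sum processes also have the same law when all channels start closed at age zero.*

*Proof.* All hazards are positive, so $\ell$ is the largest level reached with positive probability. For the same reason the event $\{S_1=\ell,\ S_{1+\varepsilon}=0\}$ has positive probability. On this event, all channels are closed at time $1+\varepsilon$ with ages $u_i\le\varepsilon$.

Given the past, their remaining intrinsic durations are independent with densities $f_0(u_i+\cdot)/\bar F_0(u_i)$. These converge to $f_0$ in $L^1$, uniformly in $u_i\le\varepsilon$, as $\varepsilon\to0$. The conditional law of $(S_{1+\varepsilon+t})_{t\ge0}$ therefore converges in total variation to the law for the closed start at age zero. So this law is the same in both systems.

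From this start, the probability of no jump up to time $u$ is $\bar F_0(u)^\ell e^{-q(0)u}$. Taking logarithmic derivatives shows that $\tilde h_0-h_0$ is constant. Exchanging open and closed gives the statement for $h_1$. ∎

*Proof of Theorem 2.10.* By Lemma A.7 we may start both systems closed at age zero. We may also absorb the constants $\tilde h_b-h_b$ into $\tilde c$, so that both systems have the laws $F_0,F_1$. The new $\tilde c$ may have negative entries, which does not affect the formulas below. We must show that it is a relabeling of $c$.

*Step 1: The path density.* A sequence $i_1,\dots,i_N$ of switching channels defines a walk $x^0=0,x^1,\dots,x^N$ in $\{0,1\}^\ell$. Let $n(m)$ be the last index before $m$ at which channel $i_m$ switches, with $n(m)=0$ if there is none. Let $l(i)$ be the last index at which channel $i$ switches, again with default $0$. Put $b_m=x^{m-1}_{i_m}$.

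For $0=t_0<t_1<\dots<t_{N+1}$, the density of following this walk with jumps at $t_1,\dots,t_N$ and no further jump before $t_{N+1}$ is
$$
e^{-\sum_{m=0}^Nq(x^m)(t_{m+1}-t_m)}
\prod_{m=1}^N\big(f_{b_m}+c_{i_m}(x^{m-1})\bar F_{b_m}\big)(t_m-t_{n(m)})
\prod_{i=1}^\ell\bar F_{x_i^N}(t_{N+1}-t_{l(i)}).\tag{5}
$$
Fix a walk in which every channel switches. Sum (5) over all walks with the same sequence of levels, and note that these walks share the values $b_m$. The sum is a density of the observed process. By continuity it is the same in both systems at all such times.

*Step 2: Deciding which jumps belong to the same channel.* Let $\Xi$ be the union of the singular sets of $F_0$ and $F_1$, and let $g_0,g_1$ be the functions from Definition 2.8. Let $\Omega\subset\mathbb C^{N+1}$ be the complement of the finitely many hyperplanes
$$
t_m-t_n=\xi,\qquad 0\le n<m\le N+1,\quad\xi\in\Xi .
$$
Every factor in (5) continues analytically along every path in $\Omega$.

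Fix $n<m\le N$, and let $\xi$ be the point encircled by the lasso of $F_{b_m}$. Choose a point of the hyperplane $t_m-t_n=\xi$ that lies on no other hyperplane, and a small circle around the hyperplane at this point. Join the real base point to this circle by a path along which $t_m-t_n$ follows the tail of the lasso. The hyperplanes have real codimension two, so after a small perturbation the path lies in $\Omega$.

Follow the path, the circle and the reversed path. Along this loop $t_m-t_n$ describes the lasso, up to homotopy. Every other difference describes a contractible loop in $\mathbb C\setminus\Xi$.

Continue the identity from Step 1 along the loop and subtract the original identity. All terms with $n(m)\neq n$ cancel. In the remaining terms the factor $f_{b_m}+c\bar F_{b_m}$ is replaced by $cg_{b_m}-g_{b_m}'$, and the other factors are unchanged. The new factor again continues along all paths, so the operation can be repeated.

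Do this for $m=1,\dots,N$, using the values $n(m)$ of the fixed walk. The function $n(\cdot)$ determines which jumps belong to the same channel. The surviving walks are therefore exactly the $\ell!$ relabelings of the fixed walk. The last product in (5) is common to all of them and can be divided out. With $u_m=t_m-t_{n(m)}$, we find that
$$
\sum_\sigma e^{-\sum_{m=0}^N q(\sigma x^m)(t_{m+1}-t_m)}
\prod_{m=1}^N\big(c_{\sigma(i_m)}(\sigma x^{m-1})\,g_{b_m}(u_m)-g'_{b_m}(u_m)\big)\tag{6}
$$
is the same for $c$ and $\tilde c$.

*Step 3: Recovering the interaction.* The variables $u_1,\dots,u_N,t_{N+1}$ are linear coordinates. Expand the product in (6). For $B\subset\{1,\dots,N\}$, the coefficient of
$$
\prod_{m\in B}g_{b_m}(u_m)\prod_{m\notin B}\big(-g'_{b_m}(u_m)\big)
$$
is a finite sum of real exponentials in these coordinates. By Definition 2.8, applied in each variable $u_m$, this coefficient is the same in both systems. Evaluating it at the origin gives
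$$
\sum_\sigma\prod_{m\in B}c_{\sigma(i_m)}(\sigma x^{m-1})
=\sum_\sigma\prod_{m\in B}\tilde c_{\sigma(i_m)}(\sigma x^{m-1}).
$$
The fixed walk may traverse each directed edge of the cube as often as we like. By choosing $B$, we obtain this identity for every monomial in the coordinates $c_i(x)$.

Thus a uniformly random relabeling of $c$ and a uniformly random relabeling of $\tilde c$ have the same moments. Finitely supported laws are determined by their moments, so $\tilde c$ is a relabeling of $c$. ∎

## B Proof of Section 3

*Proof of Corollary 3.1.* Finite mixtures of multivariate normal laws are identifiable (Yakowitz and Spragins, 1968). All levels have positive probability and $\nu>0$, so the law of $Y_0$ determines $\ell$ and the emission parameters. The law of $(Y_0,\dots,Y_n)$ then determines that of $(S_0,S_\delta,\dots,S_{n\delta})$.

Let $Q$ be the generator of the hidden chain, $\pi_0$ its initial distribution as a row vector, and $P_k$ the projection onto level $k$. It follows that $\pi_0M\mathbf 1$ is the same in both systems for every polynomial $M$ in $e^{\delta Q}$ and the $P_k$.

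By Gershgorin's theorem, the eigenvalues of $\delta Q$ have imaginary parts in $(-\pi,\pi)$. Hence $e^{tQ}=\phi_t(e^{\delta Q})$, where $\phi_t(w)=\exp((t/\delta)\operatorname{Log}w)$ uses the principal logarithm. Hermite interpolation of $\phi_t$ on the union of the two spectra expresses $e^{tQ}$ as the same polynomial in $e^{\delta Q}$ in both systems. All finite-dimensional distributions of the two sum processes therefore agree, and Theorem 2.6 applies. ∎

## References

Albertini, F. and D. D'Alessandro (2005). Model identification for spin networks. *Linear Algebra Appl.* 394, 237–256.

Ball, F., R. K. Milne, I. D. Tame, and G. F. Yeo (1997). Superposition of interacting aggregated continuous-time Markov chains. *Adv. Appl. Probab.* 29, 56–91.

Ball, F. and G. F. Yeo (2000). Superposition of spatially interacting aggregated continuous time Markov chains. *Methodol. Comput. Appl. Probab.* 2.

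Burgarth, D., S. Bose, C. Bruder, and V. Giovannetti (2009). Local controllability of quantum networks. *Phys. Rev. A* 79, 060305.

Corneil, D. G. and M. K. Goldberg (1984). A non-factorial algorithm for canonical numbering of a graph. *J. Algorithms* 5, 345–362.

Di Lauro, F., J.-C. Croix, M. Dashti, L. Berthouze, and I. Z. Kiss (2020). Network inference from population-level observation of epidemics. *Sci. Rep.* 10, 18779.

Fredkin, D. R. and J. A. Rice (1986). On aggregated Markov processes. *J. Appl. Probab.* 23, 208–214.

Goldberg, M. K. (1983). A nonfactorial algorithm for testing isomorphism of two graphs. *Discrete Appl. Math.* 6, 229–236.

Jula Vanegas, L., B. Eltzner, D. Rudolf, M. Dura, S. E. Lehnart, and A. Munk (2024). Analyzing cross-talk between superimposed signals: Vector norm dependent hidden Markov models and applications to ion channels. *Ann. Appl. Stat.* 18, 1445–1470. arXiv:2103.06071.

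Kienker, P. (1989). Equivalence of aggregated Markov models of ion-channel gating. *Proc. R. Soc. Lond. B* 236, 269–309.

Lalovic, M. and I. Z. Kiss (2026). Non-identifiability of a contact graph from ordered infection times. arXiv:2612.22458.

Requadt, R. and H. Li (2026). Inferring cooperativity from pooled measurements. arXiv:2607.03088.

Siekmann, I. (2026). Modelling ion channels with a view towards identifiability. *Bull. Math. Biol.* 88, 2.

Walker, M. A., T. Kohl, S. E. Lehnart, J. L. Greenstein, W. J. Lederer, and R. L. Winslow (2015). On the adjacency matrix of RyR2 cluster structures. *PLOS Comput. Biol.* 11(11).

Yakowitz, S. J. and J. D. Spragins (1968). On the identifiability of finite mixtures. *Ann. Math. Stat.* 39, 209–214.

Zemlyachenko, V. N., N. M. Korneenko, and R. I. Tyshkevich (1985). Graph isomorphism problem. *J. Soviet Math.* 29, 1426–1481.
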